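# What the Variational TAP Likelihood of a Restricted Boltzmann Machine Can and Cannot Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann machines (RBMs) can be trained without sampling by replacing their free energy with its Thouless–Anderson–Palmer (TAP) approximation. RBMs are universal approximators, and we ask how much of this power survives the replacement. We study the TAP log-likelihood evaluated at the solution of lowest free energy, allowing any width, any weights and any hidden priors of bounded support. We prove that no machine improves on the best independent model exactly when the data are sub-Gaussian with the variances of that model. Parity on five or more bits is an example. For $N$ binary visible units we go further. Random linear codes show an all-or-nothing transition at $1/2$ nat per unit: above it zero weights are optimal, and below it exponentially many hidden units can memorize the code. In an $N$-dependent neighborhood of the uniform distribution we determine the optimal value exactly. It depends only on moments of order at most three, and all higher interactions vanish as it is approached. Finally, for almost every distribution, nearly optimal machines have at least $(N^2-N+6)/6$ separated magnetizations of nearly minimal TAP free energy.

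## I. Introduction

Boltzmann machines have linked unsupervised learning to the physics of spin glasses since the 1980s. A fully visible machine is an Ising model and fits only means and pair correlations. Hidden units remove this limit. Even the bipartite restricted Boltzmann machine (RBM) can approximate every distribution on binary vectors [2, 3], and polynomially many hidden units suffice for parity [4]. The price is an intractable partition function.

One response is the Thouless–Anderson–Palmer (TAP) approximation [5, 6], which Gabrié, Tramel and Krzakala turned into a training method for binary RBMs [7]. Tramel *et al.* [1] extended it to general priors of bounded support and proposed to regard the result, the *TAP machine*, as a model in its own right. They observed that TAP solutions multiply during training. They also noted that a surrogate likelihood need only rank models correctly, and gave numerical evidence that theirs does.

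This raises a basic question. *Given as many hidden units as it wants, with whatever priors it wants, which data can a TAP machine learn?*

To our knowledge this has not been asked. Later mean-field theories of RBMs treat random ensembles of weights [8, 9] or a bounded number of hidden units [10]. The closest work concerns the Bethe approximation for fully visible pairwise models. Heinemann and Globerson [11] gave inner and outer bounds on the marginals that Bethe learning can reproduce, and showed that failure comes with several global optima of the free energy. Pitkow, Ahmadian and Miller [12] exhibited marginals that no stable fixed point of belief propagation attains, an obstruction that is absent for weak correlations. Neither analysis says whether hidden units can repair the failure. Learning RBMs is also known to be as hard as learning sparse noisy parities [13]. That obstruction is computational, whereas ours lies in the objective itself.

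We evaluate the TAP log-likelihood at the lowest TAP solution and obtain an exact criterion, valid for every width and all bounded hidden priors. A TAP machine can beat the independent model if and only if the moment generating function of the data somewhere exceeds that of the corresponding Gaussian. As a result, it misses some strong dependencies entirely, and it reports a gain on some data that have no dependencies at all.

Sec. II defines the objective and compares it with the averaged version used in [1]. Sec. III proves the criterion. From Sec. IV on, the visible units are binary. Sec. V treats high-order correlations and linear codes. Sec. VI determines what is learned from weakly correlated data and shows that optimization forces a degenerate free energy landscape. The two longer calculations are in Appendices A and B.

## II. RBMs and the TAP Log-Likelihood

### A. The Model

A *machine* has $N$ visible units $x_i$ and $N_h$ hidden units $h_j$, with joint law proportional to
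$$e^{\sum_{ij}W_{ij}x_ih_j}\prod_i p_i(dx_i)\prod_j\nu_j(dh_j).$$
We write $w_j$ for the $j$th column of $W$. The hidden priors $\nu_j$ are arbitrary probability measures of compact support.

Each visible prior has a density $p_i(x)\propto e^{\theta_i\cdot t_i(x)}$ with respect to a fixed finite measure of compact support. The statistic $t_i$ is bounded and has $x$ among its coordinates. This covers the binary, truncated Gaussian and truncated Gauss–Bernoulli units of [1].

Let $q$ be a product measure. Its visible factors $q_i^{\rm v}$ have means $a_i$ and variances $c_i$, and its hidden factors $q_j^{\rm h}$ have means $b_j$ and variances $d_j$. The negative TAP free energy is
$$\Phi(q)=\sum_{ij}\Big(W_{ij}a_ib_j+\tfrac12W_{ij}^2c_id_j\Big)-\sum_i{\rm KL}(q_i^{\rm v}\|p_i)-\sum_j{\rm KL}(q_j^{\rm h}\|\nu_j).$$
We call $q$ a *TAP solution* if
$$q_j^{\rm h}(dh)\propto e^{u_jh+s_j(h-b_j)^2/2}\,\nu_j(dh),\qquad u_j=\sum_iW_{ij}a_i,\quad s_j=\sum_iW_{ij}^2c_i,$$
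and the same equations hold with the layers exchanged. These are the fixed points of Algorithm 1 of [1], with $A=-s$ and $B=u-sb$. At such a point, $-\Phi$ is the free energy $\mathbb F_{RBM}$ of that paper.

For a data distribution $P$, empirical or not, the *variational TAP log-likelihood* is
$$L=\mathbb E_P\Big[\sum_i\ln p_i(x_i)+\sum_j\phi_j(w_j\cdot x)\Big]-\max_q\Phi(q),\qquad \phi_j(u)=\ln\mathbb E_{\nu_j}e^{uh}.\tag{1}$$
The maximum exists by weak compactness and upper semicontinuity. We write $L^*$ for the supremum of $L$ over all machines of all widths.

### B. A Single Unit

For a prior $\nu$ and $s\ge0$, set
$$\psi(u,s)=\max_q\Big\{u\,\mathbb E_qh+\tfrac s2{\rm Var}_q\,h-{\rm KL}(q\|\nu)\Big\}.$$
In particular, $\psi(u,0)=\phi(u)$.

**Lemma 1.** *There is exactly one $b$ for which the measure $q_b\propto e^{uh+s(h-b)^2/2}\nu$ has mean $b$. This $q_b$ is the unique maximizer, and*
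$$\psi(u,s)=\ln\mathbb E_\nu\, e^{uh+s(h-b)^2/2}.\tag{2}$$

*Proof.* For every $b$ we have ${\rm Var}_q\,h\le\mathbb E_q(h-b)^2$. By the Gibbs variational principle, the functional is therefore at most the right side of (2). Equality holds exactly when $q=q_b$ and $q_b$ has mean $b$. The mean of $q_b$ is a continuous function of $b$ that maps the convex hull of the support into itself, so it has a fixed point. The equality condition gives uniqueness. ∎

The lemma applies to visible units too. Hence $q$ is a TAP solution exactly when each factor maximizes $\Phi$ given the others, and (1) uses a TAP solution of lowest free energy.

We will often use *sparse* units, with $h\in\{0,1\}$ and $\nu(\{1\})=p$ small. For these $b=O(p)$, so (2) gives
$$\psi(u,s)=p\,(e^{u+s/2}-1)+O(p^2),\tag{3}$$
uniformly for bounded $(u,s)$.

### C. The Choice of Solution

In [1] the free energy is averaged over a set of TAP solutions, in practice those reached from the data points. We take the lowest solution, as is done for the Bethe likelihood in [11]. The two definitions agree when the solution is unique. Otherwise the averaged log-likelihood equals $L$ plus the excess of the average free energy over the lowest one. Our lower bounds on $L$ therefore hold for every average, and our upper bounds hold up to this excess.

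Some restriction on the solutions is needed for our question to have content. Take uniform $\pm1$ priors and $W=wI$. For large $w$, the equation $a=\tanh(wa-w^2(1-a^2)a)$ has a root in $[1-e^{-w},1]$, so there is a TAP solution next to every vertex of the cube. Averaging over the solutions next to the data gives a log-likelihood tending to $0$ on every binary dataset, although the machine does not depend on the data.

## III. The Sub-Gaussian Criterion

In this section we assume that the best independent model exists. That is, there are visible priors $p_i^0$ with $\mathbb E_{p_i^0}t_i=\mathbb E_P\,t_i(x_i)$. Let $m_i$ and $\sigma_i^2$ be their means and variances. Let $L_0=\sum_i\mathbb E_P\ln p_i^0(x_i)$, which is the best value of $L$ at $W=0$. Consider the condition
$$\mathbb E_P\,e^{w\cdot(x-m)}\le e^{\frac12\sum_i\sigma_i^2w_i^2}\qquad\text{for all }w\in\mathbb R^N.\tag{4}$$
For the three families of [1], $\sigma_i^2$ is the variance of $x_i$ in the data. Then (4) says that the data are uncorrelated and that every projection is *strictly sub-Gaussian* [14].

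**Theorem 1.**

*(a) If (4) holds, every machine has $L\le L_0$. With any positive weight decay, every maximizer has $W=0$.*

*(b) If (4) fails, some machine with one binary hidden unit and a unique TAP solution has $L>L_0$.*

In particular, among machines with a unique TAP solution, the criterion does not depend on the convention of Sec. II C.

*Proof.* (a) In (1), bound the maximum from below by taking $q_i^{\rm v}=p_i^0$ and optimizing the hidden factors. Since $\ln(p_i/p_i^0)$ is affine in $t_i$,
$$\mathbb E_P\ln p_i+{\rm KL}(p_i^0\|p_i)=\mathbb E_P\ln p_i^0 .$$
It follows that
$$L\le L_0+\sum_j\big[\mathbb E_P\,\phi_j(w_j\cdot x)-\psi_j(u_j,s_j)\big],\tag{5}$$
where $u_j=w_j\cdot m$ and $s_j=\sum_i\sigma_i^2W_{ij}^2$.

Fix a unit and take $b$ from Lemma 1. Jensen's inequality and (4) give
$$\begin{aligned}\mathbb E_P\,\phi(w\cdot x)&=\mathbb E_P\big[\phi(w\cdot x)-b\,w\cdot(x-m)\big]\\&\le\ln\mathbb E_\nu\mathbb E_P\,e^{uh+(h-b)\,w\cdot(x-m)}\\&\le\ln\mathbb E_\nu\, e^{uh+s(h-b)^2/2}=\psi(u,s).\end{aligned}\tag{6}$$
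So no term of the sum in (5) is positive.

(b) We add one component of small mass, as in [3, 15]. Take the visible priors $p_i^0$ and one sparse unit whose weight vector $w$ violates (4). The quantity $e^{u+s/2}$ is Lipschitz in the visible factors for the total variation distance. By (3) and Pinsker's inequality, moving these factors away from $p_i^0$ raises $\Phi$ by at most $O(p^2)$. Hence
$$L-L_0=p\Big(\mathbb E_Pe^{w\cdot x}-e^{w\cdot m+\frac12\sum_i\sigma_i^2w_i^2}\Big)+O(p^2),$$
which is positive for small $p$.

It remains to prove uniqueness. By Lemma 1, the hidden mean $b\in[0,1]$ determines the visible factors of a solution. They depend smoothly on $b$, because the equation for $a_i$ has derivative $1+w_i^2b(1-b)c_i\ge1$ in $a_i$. The TAP equations thus reduce to
$$b={\rm sigm}\Big(\ln\frac p{1-p}+F(b)\Big),$$
where ${\rm sigm}$ is the logistic function and $F$ is smooth and independent of $p$. For small $p$ this map is a contraction. ∎

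***Parity.*** Let $P$ be uniform on $\{x\in\{\pm1\}^N:\prod_ix_i=1\}$. We claim that (4) holds for $N\ge5$.

Put $\Delta(w)=w^2/2-\ln\cosh w$ and $t=\tanh|w|$. Then
$$\Delta(w)\ge t^4/12,\qquad\Delta(w)\ge t^5/5.\tag{7}$$
Both bounds follow by comparing derivatives for $w\ge0$, where $\Delta'=w-t\ge t^3/3+t^5/5$. The second also uses
$$\tfrac13+\tfrac{t^2}5-t(1-t^2)=\big(t-\tfrac12\big)^2(t+1)+\big(\tfrac{t^2}5-\tfrac t4+\tfrac1{12}\big)>0.$$
Now $\mathbb E_Pe^{w\cdot x}\le(1+\prod_it_i)\prod_i\cosh w_i$, and $\prod_it_i\le\frac15\sum_{i\le5}t_i^5\le\sum_i\Delta(w_i)$. This proves the claim. For $N=4$ the condition fails, since $\mathbb E_P(\sum_ix_i)^4=64$ exceeds the Gaussian value $48$.

***Spheres.*** Let $P$ be uniform on the unit sphere of $\mathbb R^N$, with Gaussian visible units truncated to $[-2,2]$. Odd moments vanish, and
$$\mathbb E_P(w\cdot x)^{2n}=\frac{(2n-1)!!\,|w|^{2n}}{N(N+2)\cdots(N+2n-2)}\le(2n-1)!!\Big(\frac{|w|^2}N\Big)^n.$$
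So (4) holds. Even for a circle in the plane, no hidden layer raises $L$.

***Biased coins.*** Let $P$ consist of independent nonconstant bits, at least one of them biased. That bit has a nonzero third cumulant, so (4) fails. Some machine then has $L>L_0$, although no normalized model has a log-likelihood above $L_0$.

## IV. Wide Machines with Binary Visible Units

From now on $x\in\{\pm1\}^N$, and $U$ is the uniform distribution. For $a\in[-1,1]^N$, let $H(a)$ be the entropy of the product measure with mean $a$. Pinsker's inequality gives
$$0\le H(a)\le N\ln2-|a|^2/2.\tag{8}$$
Optimizing the hidden factors in (1) yields
$$L=\mathbb E_P\,g-\max_{a}\,[H(a)+g(a)],\tag{9}$$
where
$$g(a)=\theta\cdot a+\sum_j\psi_j\Big(w_j\cdot a,\ \sum_iW_{ij}^2(1-a_i^2)\Big).$$
Up to a constant, $-(H+g)$ is the TAP free energy as a function of the visible magnetizations. At the vertices, $H=0$ and $g$ is the exact unnormalized log-probability of the RBM. In particular $L\le0$.

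Define
$$\gamma_w(a)=\exp\Big(w\cdot a+\tfrac12\sum_iw_i^2(1-a_i^2)\Big).$$
Let $\Gamma$ be the uniformly closed convex cone generated by the $\gamma_w$ and the constants of both signs. Let $\mathcal V$ be the span of $1$, $a_i$, $a_ia_j$, $a_ia_ja_k$ (with distinct indices) and $a_i^3$.

**Lemma 2.** *By appending sparse units, one can add any $\gamma\in\Gamma$ to $g$, up to a constant and an arbitrarily small uniform error. Moreover, $\mathcal V\subset\Gamma$.*

*Proof.* By (3), $n$ sparse units with weights $w$ and $p=A/n$ add $A(\gamma_w-1)+O(1/n)$. This gives the first claim.

For the second, let the $Y_i$ be independent Gaussians with means $a_i$ and variances $1-a_i^2$. Then $\gamma_{tw}=\sum_nt^nM_n/n!$ with $M_n=\mathbb E(w\cdot Y)^n$. Letting $t\downarrow0$ shows that $M_n\in\Gamma$ as soon as $-M_0,\dots,-M_{n-1}\in\Gamma$.

Thus $\Gamma$ contains all linear functions, and then every
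$$M_2=|w|^2+2\sum_{i<j}w_iw_ja_ia_j .$$
The choices $w=e_i\pm e_j$ give $\pm a_ia_j\in\Gamma$, so $-M_2\in\Gamma$. Hence $M_3\in\Gamma$. Since $M_3$ is odd in $w$, the cone contains the span of all the $M_3$. That span includes the coefficients $\mathbb EY_iY_jY_k=a_ia_ja_k$ and $\mathbb EY_i^3=3a_i-2a_i^3$. ∎

## V. High-Order Correlations

### A. The Number of Hidden Units

When (4) fails only through correlations of high order, each hidden unit gains very little.

**Theorem 2.** *Let $\ell$ be an integer with $1\le\ell\le N/16$. Suppose that any $16\ell$ coordinates are independent and unbiased under $P$. Then every machine satisfies*
$$L\le-N\ln2+N_h\,(\ell+3)\,2^{-\ell}.$$

*Proof.* We bound each term of (5) by polynomial approximation, the usual tool for bounded independence [16]. Units with $w=0$ contribute nothing. Otherwise rescale $h$ so that $|w|=1$, and put $T=w\cdot x$.

By (2), the term equals $\mathbb E_P\ln M(T)$, where
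$$M(t)=\frac{\mathbb E_\nu\, e^{(h-b)t}}{\mathbb E_\nu\, e^{(h-b)^2/2}}=\int e^{zt-z^2/2}\,\tilde\nu(dz)$$
for a probability measure $\tilde\nu$. In particular, $\ln M(t)\le t^2/2$.

Set $n=16\ell$ and $\tau^2=2\ell$. Up to order $n$, the odd moments of $T$ vanish and the even ones are at most those of a standard Gaussian. Let $e_n$ be the Taylor polynomial of degree $n$ of the exponential. It is positive because $n$ is even, and $\mathbb E\,e_n(zT)\le e^{z^2/2}$.

If $|z|\le2\tau$ and $|T|\le\tau$, then $|zT|\le n/4$, so
$$e^{zT}-e_n(zT)\le(n/4)^n/n!\le(e/4)^n\le2^{-\ell}.$$
If $|z|>2\tau$ and $|T|\le\tau$, then $e^{zT-z^2/2}\le1$. Integrating over $z$ gives $\mathbb E[M(T);|T|\le\tau]\le1+2^{-\ell}$.

Use $\ln M\le M-1$ on the event $|T|\le\tau$, and $\ln M\le T^2/2$ off it. This gives
$$\mathbb E\ln M(T)\le2^{-\ell}+\mathbb E\big[1+T^2/2;\ |T|>\tau\big].$$
Since $(2\ell-1)!!\le\ell^\ell$, the last expectation is at most
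$$\tau^{-2\ell}\,\mathbb E\big[T^{2\ell}+T^{2\ell+2}/2\big]\le\big(\ell+\tfrac32\big)2^{-\ell}.\qquad∎$$

### B. An All-or-Nothing Transition

Fix $0<R<\ln2$ and put $k=\lfloor RN/\ln2\rfloor$. Let $\mathcal C$ be the row space over $\mathbb F_2$ of a uniformly random $k\times N$ matrix, written in $\pm1$ notation. Let $P$ be uniform on $\mathcal C$.

**Theorem 3.** *There is $c=c(R)>0$ such that the following hold with probability tending to one.*

*(a) If $R>1/2$, then (4) holds and $L^*=-N\ln2$.*

*(b) If $R<1/2$, then $-e^{-cN}\le L^*\le0$. The lower bound is achieved by a machine with binary hidden units that has a separate TAP solution within distance $1$ of each codeword.*

*(c) For every $R$, all machines with $N_h\le e^{cN}$ have $L\le-N\ln2+e^{-cN}$. By contrast, some RBM with $O(N^3)$ binary hidden units has exact log-likelihood at least $-RN-1$.*

The proof is in Appendix A. The best exact log-likelihood per unit tends to $-R$. Its TAP counterpart jumps from $0$ to $-\ln2$ at $R=1/2$, which is a code rate of $1/(2\ln2)\approx0.721$.

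## VI. What Is Learned

### A. Three Moments

Define
$$\mathcal H_3(P)=\max\big\{\mathbb E_\pi H:\ \mathbb E_\pi v=\mathbb E_Pv\ \text{ for all }v\in\mathcal V\big\},$$
where $\pi$ ranges over probability measures on $[-1,1]^N$. The constraints are met by $\pi=P$, and they involve only the moments of $P$ of order at most three. Matching the whole distribution instead would give the optimization behind Wyner's common information [17].

**Theorem 4.** *For every $P$, $L^*\ge-\mathcal H_3(P)$. There are $\eta_N,C_N>0$ such that, if $P\ge(1-\eta_N)U$ pointwise, then*
$$L^*=-\mathcal H_3(P).$$
*For such $P$, the exact log-probability of every machine is uniformly within $C_N(L^*-L)$ of a polynomial of degree at most three.*

Near the uniform distribution, then, maximizing $L$ produces at most three-spin interactions, whatever the width and the hidden priors. The reason is that every hidden unit pays for its non-cubic part.

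**Lemma 3.** *There are $\rho,c,C>0$, depending only on $N$, with the following property. The contribution of any one hidden unit to $g$ can be written as $v+r$ with $v\in\mathcal V$, in such a way that for some $S\ge0$:*

*(i) $r\ge-CS$ on $[-1,1]^N$, and $r\le CS$ at the vertices;*

*(ii) $r(a)\ge\mathbb E_Ur+cS$ whenever $\|a\|_\infty\le\rho$.*

The lemma is proved in Appendix B. We also use the minimax theorem [18]: a minimum over a compact convex set and a supremum over a convex set can be exchanged if the function is continuous and affine in each argument.

*Proof of Theorem 4.* By (9), Lemma 2 and minimax,
$$L^*\ge\sup_{v\in\mathcal V}\min_\pi\big[\mathbb E_Pv-\mathbb E_\pi v-\mathbb E_\pi H\big]=-\mathcal H_3(P).$$

Now suppose that $P\ge(1-\eta)U$, and let $\pi$ attain $\mathcal H_3(P)$. Every $v\in\mathcal V$ has $v(0)=\mathbb E_Uv$. So the probability measure $(1-\eta)\delta_0+P-(1-\eta)U$ meets the constraints, and $\mathbb E_\pi H\ge(1-\eta)N\ln2$. By (8),
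$$\pi(\|a\|_\infty>\rho)\le\varepsilon:=2\eta N\ln2/\rho^2 .$$
For each hidden unit, Lemma 3 gives
$$\mathbb E_\pi r\ge\mathbb E_Ur+cS-\varepsilon(2C+c)S,\qquad\mathbb E_Pr\le\mathbb E_Ur+2\eta CS.$$
Hence $\mathbb E_\pi r-\mathbb E_Pr\ge cS/2$ once $\eta\le\eta_N$. The parts in $\mathcal V$ have equal means under $\pi$ and $P$. Summing over the units,
$$L\le\mathbb E_Pg-\mathbb E_\pi(H+g)\le-\mathcal H_3(P)-\frac c2\sum_jS_j .$$
This proves the formula for $L^*$, and it shows that $\sum_jS_j\le2(L^*-L)/c$. By (i), at the vertices $g$ is within $C\sum_jS_j$ of an element of $\mathcal V$. ∎

Even the low-order moments are not fitted faithfully. On weakly correlated data, a machine with a high TAP log-likelihood is a worse model than the uniform distribution.

**Proposition 1.** *Let $P=(1-\eta)U+\eta Q$, where $\beta=|\mathbb E_Q\prod_{i\in I}x_i|>0$ for some set $I$ with $1\le|I|\le3$. Then $L^*\ge-N\ln2+\eta\beta/2$. There is $c>0$, depending only on $N$ and $\beta$, such that for $0<\eta\le c$ every machine with $L\ge-N\ln2+\eta\beta/4$ has exact log-likelihood at most $-N\ln2-c$.*

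*Proof.* Take $v=\pm\frac12\prod_{i\in I}a_i$, or $v=\pm\frac12a_i^3$ if $I=\{i\}$. By (8), $\max(H+v)=N\ln2$. Lemma 2 gives the first claim.

For the second, put $f=g-\mathbb E_Ug$ on the vertices, and let $F=\max f$. Since $U$ satisfies (4), inequality (6) gives $g(0)\ge\mathbb E_Ug$. Taking $a=0$ in (9) then gives $L+N\ln2\le\mathbb E_Pf\le\eta F$. Therefore $F\ge\beta/4$.

The exact log-likelihood plus $N\ln2$ equals
$$\mathbb E_Pf-\ln\mathbb E_Ue^f\le\eta F-\ln\big(1+2^{-N}(e^F-1-F)\big).$$
For $F\ge\beta/4$ the logarithm is at least $c_0F$, with $c_0=c_0(N,\beta)>0$. For $\eta\le c_0/2$ the right side is at most $-c_0\beta/8$. ∎

### B. Degeneracy of the Free Energy

Call $\pi$ *dominating* if $\mathbb E_\pi\gamma_w\ge\mathbb E_P\gamma_w$ for all $w$. The measure $P$ itself is dominating. Let $K(P)$ be the least number of atoms of a dominating measure.

By Lemma 2, a dominating measure agrees with $P$ on $\mathcal V$. So $K(P)=1$ exactly when (4) holds with the means and variances of the data. The next result is a quantitative analogue, for latent variables, of the convex hull condition of [11].

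**Theorem 5.** *For every $P$ there are $r,C>0$ with the following property. If a machine has $L>L^*-\delta$, then there are $K(P)$ magnetizations, at mutual distances at least $r$, whose TAP free energies are within $C\delta$ of the minimum. For Lebesgue-almost every $P$,*
$$K(P)\ge(N^2-N+6)/6 .$$

*Proof.* For the first claim we may assume $K=K(P)\ge2$. No mixture of $K-1$ given points is dominating. By minimax over the mixture weights, some $\gamma\in\Gamma$ with $|\gamma|\le1$ is strictly below $\mathbb E_P\gamma$ at all of these points.

The set of $(K-1)$-tuples is compact. So there are $r>0$ and $\kappa\in(0,1]$ such that, for every tuple, some such $\gamma$ satisfies $\gamma\le\mathbb E_P\gamma-\kappa$ within distance $r$ of the tuple.

Put $t=\delta/\kappa$, and let $E$ be the set where $H+g\ge\max(H+g)-3t$. Suppose that $E$ contains no $K$ points at mutual distances at least $r$. Then $K-1$ balls of radius $r$ cover $E$. Take the corresponding $\gamma$. Both on $E$ and off it,
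$$H+g+t\gamma\le\max(H+g)+t\,\mathbb E_P\gamma-t\kappa .$$
Lemma 2 now gives $L^*\ge L+\delta$, a contradiction. Thus $C=3/\kappa$ works.

For the second claim, consider the $D=N+\binom N2+\binom N3$ multilinear moments of $P$ of orders one to three. They form an affine function of $P$ of rank $D$. For measures with $K$ atoms, these moments are polynomials in $K(N+1)-1$ parameters. They fill a null set unless
$$K(N+1)\ge D+1=(N+1)(N^2-N+6)/6.\qquad∎$$

## VII. Discussion

The Onsager term presents each hidden unit with a Gaussian input, and a unit can gain on the independent model only if the data exceed that Gaussian in some exponential moment. Changing the hidden prior, a freedom that the framework of [1] provides, does not alter this. Pixel data typically violate (4), so our results are consistent with the successful experiments on images.

They do call for care in reading those experiments. A rising TAP log-likelihood need not indicate a better RBM, as biased coins and Proposition 1 show. Many nearly degenerate states need not indicate clusters in the data, since Theorem 5 applies to almost every distribution, however close to uniform.

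Our statements concern the objective (1). We do not analyze the trajectory of training with data-initialized solutions, and we impose no stability condition, such as Plefka's [6], on the lowest solution. The neighborhood in Theorem 4 depends on $N$. The points in Theorem 5 are not shown to lie in distinct basins. It remains open whether adaptive TAP, higher orders of the expansion, or deep machines admit a criterion as simple as (4).

## Appendix A: Random Linear Codes

We prove Theorem 3. Throughout, $N$ is large and the positive constants depend only on $R$.

### 1. A Bound on the Generating Function

Let $G$ be the generating matrix. By the Gilbert–Varshamov first moment bound, there is $\delta>0$ such that, with probability tending to one, $G$ has rank $k$ and both $\mathcal C$ and $\ker G$ have minimum distance at least $\delta N$.

A random $k\times n$ binary matrix has rank at most $\min(k,n)-j$ with probability at most $4\cdot2^{-j^2}$. Indeed, for $n\le k$ there are at most $4\cdot2^{j(n-j)}$ subspaces of dimension $j$, and each lies in the kernel with probability $2^{-jk}$. For $n>k$, transpose.

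Take $j=\lceil2\sqrt N\rceil$ and a union bound over the $2^N$ sets $J$ of columns. We may then also assume that
$$\dim\ker G_J\le(|J|-k)_++2\sqrt N\qquad\text{for all }J.$$

Identify binary words with subsets, and put $t_i=\tanh|w_i|$. Expanding $\prod_i(1+x_i\tanh w_i)$ gives
$$\mathbb E_Pe^{w\cdot x}\le\Sigma\prod_i\cosh w_i,\qquad\Sigma=\sum_{I\in\ker G}\ \prod_{i\in I}t_i .$$
Let $J$ contain each $i$ independently with probability $t_i$. Then
$$\Sigma=\mathbb E\,2^{\dim\ker G_J}\le4^{\sqrt N}\Big(1+2^{-k}\prod_i(1+t_i)\Big).$$
Therefore
$$\mathbb E_Pe^{w\cdot x}\le4^{\sqrt N}\Big(\prod_i\cosh w_i+2^{-k}e^{\|w\|_1}\Big).\tag{A1}$$

### 2. Rates Above One Half

Put $\tau=\sum_it_i$ and $D=\sum_i\Delta(w_i)$, so that $\prod_i\cosh w_i=e^{|w|^2/2-D}$. By (7), $D\ge\tau^4/(12N^3)$.

If $\tau\ge\delta N/10$, then $D\ge c_1N$. Since $\|w\|_1\le(|w|^2+N)/2$, the bound (A1) gives
$$e^{-|w|^2/2}\,\mathbb E_Pe^{w\cdot x}\le4^{\sqrt N}\big(e^{-c_1N}+2^{-k}e^{N/2}\big)\le1 .$$

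If $\tau<\delta N/10$, the minimum distance of $\ker G$ gives
$$\Sigma-1\le\sum_{l\ge\delta N}\Big(\frac{e\tau}l\Big)^l\le\tau^4\sum_{l\ge\delta N}\Big(\frac e{10}\Big)^{l-4}\le\frac{\tau^4}{12N^3}\le D .$$
Hence $\Sigma\le e^D$. In both cases (4) holds, and Theorem 1 gives (a).

### 3. Rates Below One Half

We use an exponential associative memory, in the spirit of [19]:
$$\gamma(a)=e^{-N}\sum_{y\in\mathcal C}\gamma_y(a)=\sum_{y\in\mathcal C}e^{-|y-a|^2/2}.$$
Put $\beta=2R<1$. Apply (A1) with $w=\beta a$, using $\cosh z\le e^{z^2/2}$ and $2^k\le e^{\beta N/2}$. This gives
$$\sum_{y\in\mathcal C}e^{-\beta|y-a|^2/2}=2^ke^{-\beta(N+|a|^2)/2}\,\mathbb E_Pe^{\beta a\cdot x}\le2\cdot4^{\sqrt N}.$$

Let $d(a)$ be the Euclidean distance from $a$ to $\mathcal C$. Apart from one nearest codeword, every $y\in\mathcal C$ has $|y-a|^2\ge\delta N$. Hence
$$\gamma(a)\le e^{-d(a)^2/2}+2\cdot4^{\sqrt N}e^{-(1-\beta)\delta N/2}\le e^{-d(a)^2/2}+e^{-c_2N}.$$

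Set $A=e^{c_2N/2}$. By Lemma 2, some machine has $g=A\gamma$ up to a constant and a uniform error $e^{-N}$. Since $\gamma\ge1$ on $\mathcal C$,
$$L\ge-2e^{-N}-Ae^{-c_2N}-\max_a\Big[H(a)-A\big(1-e^{-d(a)^2/2}\big)\Big].$$
The bracket can be positive only if $d(a)^2=O(N/A)$, and then $H(a)$ is exponentially small. This proves the bound in (b).

The unit balls around the codewords are disjoint. The function $H+A\gamma$ is at least $A$ at each center, and less than $A-1$ on each bounding sphere. So $H+g$ has a local maximum on the cube inside every ball. Together with the optimal hidden factors, this is a local maximum of $\Phi$. Since $\Phi$ is concave in each factor separately, it is a TAP solution.

### 4. Width

Any set of fewer than $\delta N$ coordinates is independent and unbiased under $P$. The first half of (c) therefore follows from Theorem 2.

For the second half we use the following result of Martens *et al.* [4]. Any function of the sum of $n$ bits is, up to a constant and an arbitrarily small uniform error, the unnormalized log-probability of an RBM with $O(n^2)$ binary hidden units. Apply this to a large penalty for each of the $N-k$ parity checks, and combine the hidden layers. The exact log-likelihood then approaches $-k\ln2\ge-RN$. ∎

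## Appendix B: The Cubic Part of a Hidden Unit

We prove Lemma 3. Write $g(a)=\psi(u,s)$ for the contribution of the unit, where $u=w\cdot a$ and $s=\sum_iw_i^2(1-a_i^2)$. All constants depend only on $N$.

The case $w=0$ is trivial. Otherwise rescale $h$ so that $\|w\|_1=1$. Then translate $h$ to have mean zero, which changes $g$ by a linear function. With $s_0=|w|^2\in[1/N,1]$, we have
$$|u|\le\|a\|_\infty,\qquad0\le s_0-s\le\|a\|_\infty^2 .$$
Put
$$T=w\cdot x,\qquad\Lambda(z)=\ln\mathbb E_Ue^{zT}=\sum_i\ln\cosh(w_iz),$$
$$\omega(z)=\cosh z-1-z^2/2,\qquad\mu=\mathbb E\,\omega(h).$$
We distinguish two cases, according to a small constant $\mu_0$ that is fixed in the first.

### 1. Weak Units

Suppose $\mu\le\mu_0$. If $\mu=0$ then $g=0$, so assume $\mu>0$. Since $\mathbb Eh^4\le24\mu$, the moments $\kappa_n=\mathbb Eh^n$ satisfy $\kappa_2=O(\mu^{1/2})$ and $\kappa_3=O(\mu^{3/4})$. Take
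$$S=\mu,\qquad v(a)=V(u,s):=\frac{\kappa_2}2(u^2+s)+\frac{\kappa_3}6(u^3+3us).$$
The two brackets are the functions $M_2$ and $M_3$ of Lemma 2. They lie in $\mathcal V$, because $\mathbb EY_i^2=1$.

Let $\mathcal R(z;u,s)$ be $e^{uz+sz^2/2}$ minus its cubic Taylor polynomial in $z$. Then
$$\mathbb Ee^{uh+sh^2/2}=1+V(u,s)+\mathbb E\mathcal R(h;u,s).$$
We have $\mathcal R\ge0$, since it is the average of $e^y-1-y-y^2/2-y^3/6\ge0$ over a Gaussian $y$ of mean $uz$ and variance $sz^2$. For $|t|\le1$ it follows that
$$\mathcal R(z;t,0)\le\mathcal R(z;t,0)+\mathcal R(z;-t,0)=2\omega(zt)\le2\omega(z).$$

*The vertices.* Expanding the logarithm gives
$$r(x)=\mathbb E\mathcal R(h;T,0)-\kappa_2^2T^4/8+O(\mu^{5/4})=O(\mu).$$
Put $\bar{\mathcal R}(z)=\mathbb E_U\mathcal R(z;T,0)=e^{\Lambda(z)}-1-s_0z^2/2$. Since $\mathbb E_UT^4\ge s_0^2$,
$$\mathbb E_Ur\le\mathbb E\bar{\mathcal R}(h)-\kappa_2^2s_0^2/8+O(\mu^{5/4}).\tag{B1}$$

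*The whole cube.* Take $b$ from Lemma 1, and put $u'=u-sb$ and $d=|u'-u|$. By (2),
$$g(a)=sb^2/2+\ln\big(1+V(u',s)+\mathbb E\mathcal R(h;u',s)\big).\tag{B2}$$
Here $sb^2\ge d^2$, and the logarithm is nonnegative by Jensen's inequality.

If $d>\mu^{1/8}$, then $r(a)\ge\mu^{1/4}/2-O(\mu^{1/2})$. For small $\mu_0$ this implies both lower bounds in the lemma.

So assume $d\le\mu^{1/8}$. Then $|V(u',s)-V(u,s)|\le C\mu^{1/2}(|u|+\mu^{1/8})\,d$. Completing the square gives
$$sb^2/2+V(u',s)\ge v(a)-O\big(\mu(u^2+\mu^{1/4})\big).\tag{B3}$$
Drop $\mathcal R$ from (B2) and use $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. This gives $r(a)\ge-O(\mu)$ and completes (i).

*Near the origin.* We claim that there is $c_1>0$ such that
$$\mathcal R(z;u',s)\ge\bar{\mathcal R}(z)+c_1\omega(z)\qquad\text{for all }z,\tag{B4}$$
whenever $|u'|$ and $|s-s_0|$ are small enough.

The ratio $(\mathcal R-\bar{\mathcal R})/\omega$ is jointly continuous in $(z,u',s,w)$, including at $z=0$. At $(u',s)=(0,s_0)$ it equals $(e^{s_0z^2/2}-e^{\Lambda(z)})/\omega(z)$. This is positive, with value $2\sum_iw_i^4$ at $z=0$. The ratio also tends to infinity as $|z|\to\infty$, uniformly for $|u'|\le1$ and $1/(2N)\le s\le1$. Compactness of $\{\|w\|_1=1\}$ now proves (B4).

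Let $\|a\|_\infty\le\rho$ and put $\varepsilon=\rho^2+\mu^{1/4}$. Then $V(u',s)=\kappa_2s_0/2+O(\mu^{1/2}\varepsilon)$. Insert (B4) into (B2), expand the logarithm to second order, and apply (B3). We obtain
$$r(a)\ge\mathbb E\bar{\mathcal R}(h)+c_1\mu-\kappa_2^2s_0^2/8-O(\mu\varepsilon).$$
By (B1), this is at least $\mathbb E_Ur+c_1\mu/2$ when $\rho$ and $\mu_0$ are small. This proves (ii), and we now fix $\mu_0$.

### 2. Strong Units

Suppose $\mu>\mu_0$. Take $v=0$ and $S=\mathbb E_Ug$. Since $g(a)\ge\phi(u)\ge0$, property (i) holds with $C=2^N$.

Both values $T=\pm1$ occur, and $\max(e^{\phi(1)},e^{\phi(-1)})\ge\mathbb E\cosh h\ge1+\mu_0$. Therefore
$$S\ge S_0:=2^{-N}\ln(1+\mu_0).$$

The ratio $\Delta(z)/(\ln\cosh z)^2$ is continuous and positive, with positive limits at $0$ and at infinity. By Cauchy–Schwarz, there is thus $c_2>0$ with $s_0z^2/2\ge\Lambda(z)+c_2\Lambda(z)^2$. With $\alpha=c_2S_0$, completing the square gives
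$$s_0z^2/2\ge(1+\alpha)\Lambda(z)-\alpha S_0/4 .$$
After decreasing $\rho$, we get for $\|a\|_\infty\le\rho$ and all $z$,
$$uz+sz^2/2\ge(1+\alpha)\Lambda(z)-\alpha S_0/2.\tag{B5}$$
For large $|z|$ this holds because $\Lambda(z)\le|z|$ and $s\ge1/(2N)$. For bounded $z$ it follows from the previous display by continuity.

Take $b$ from Lemma 1 and put
$$Q=\ln\mathbb Ee^{\Lambda(h-b)}=\ln\mathbb E_Ue^{\phi(T)-bT}.$$
Jensen's inequality, applied to the two expressions, gives $Q\ge\Lambda(b)\ge|b|-N\ln2$ and $Q\ge S\ge S_0$. Hence $|b|\le C_1Q$. By (2), (B5) and Jensen's inequality once more,
$$g(a)=ub+\ln\mathbb Ee^{u(h-b)+s(h-b)^2/2}\ge-C_1\rho Q+(1+\alpha)Q-\alpha Q/2 .$$
For $\rho\le\alpha/(4C_1)$, this is at least $(1+\alpha/4)Q\ge\mathbb E_Ug+\alpha S/4$. This proves (ii). ∎

## References

[1] E. W. Tramel, M. Gabrié, A. Manoel, F. Caltagirone and F. Krzakala, *A deterministic and generalized framework for unsupervised learning with restricted Boltzmann machines*, arXiv:1702.03260.

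[2] Y. Freund and D. Haussler, *Unsupervised learning of distributions on binary vectors using two layer networks*, NIPS 4 (1991).

[3] N. Le Roux and Y. Bengio, *Representational power of restricted Boltzmann machines and deep belief networks*, Neural Comput. **20**, 1631 (2008).

[4] J. Martens, A. Chattopadhyay, T. Pitassi and R. Zemel, *On the representational efficiency of restricted Boltzmann machines*, NIPS 26, 2877 (2013).

[5] D. J. Thouless, P. W. Anderson and R. G. Palmer, *Solution of 'Solvable model of a spin glass'*, Philos. Mag. **35**, 593 (1977).

[6] T. Plefka, *Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model*, J. Phys. A **15**, 1971 (1982).

[7] M. Gabrié, E. W. Tramel and F. Krzakala, *Training restricted Boltzmann machines via the Thouless–Anderson–Palmer free energy*, arXiv:1506.02914.

[8] A. Decelle, G. Fissore and C. Furtlehner, *Thermodynamics of restricted Boltzmann machines and related learning dynamics*, arXiv:1803.01960.

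[9] B. Çakmak and M. Opper, *A dynamical mean-field theory for learning in restricted Boltzmann machines*, arXiv:2005.01560.

[10] Y. Xu, F. Krzakala and L. Zdeborová, *Learning with restricted Boltzmann machines: asymptotics of AMP and GD in high dimensions*, arXiv:2505.18046.

[11] U. Heinemann and A. Globerson, *What cannot be learned with Bethe approximations*, arXiv:1202.3731.

[12] X. Pitkow, Y. Ahmadian and K. D. Miller, *Learning unbelievable marginal probabilities*, arXiv:1106.0483.

[13] G. Bresler, F. Koehler, A. Moitra and E. Mossel, *Learning restricted Boltzmann machines via influence maximization*, arXiv:1805.10262.

[14] S. G. Bobkov, G. P. Chistyakov and F. Götze, *Strictly subgaussian probability distributions*, arXiv:2308.01749.

[15] B. G. Lindsay, *The geometry of mixture likelihoods: a general theory*, Ann. Statist. **11**, 86 (1983).

[16] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio and E. Viola, *Bounded independence fools halfspaces*, SIAM J. Comput. **39**, 3441 (2010).

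[17] A. D. Wyner, *The common information of two dependent random variables*, IEEE Trans. Inf. Theory **21**, 163 (1975).

[18] M. Sion, *On general minimax theorems*, Pacific J. Math. **8**, 171 (1958).

[19] M. Demircigil, J. Heusel, M. Löwe, S. Upgang and F. Vermet, *On a model of associative memory with huge storage capacity*, J. Stat. Phys. **168**, 288 (2017).
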